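# Overrelaxation of the Unprojected Variable in Quadratic Programming: Thresholds of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1974 Eckhardt proposed to modify Cryer's method by overrelaxing the unprojected variable. He remarked that the modification can be treated like the original method, which admits every factor $0<\omega<2$. It is a special case of what is now called accelerated modulus-based SOR.

We show that the admissible range is smaller and depends on the ordering. Consider all semidefinite quadratic programs with bounds whose unknowns are relaxed in $N$ colours. For $N=2,3,4$ the modification converges on all solvable problems of this class exactly when $\omega$ is below $3/2$, $1.3666\ldots$ and $1.3027\ldots$, respectively. For large $N$ the threshold is $1+(3\pi/4+o(1))/N$. Below the threshold, convergence is geometric and unsolvable problems are recognized. For every $1<\omega<2$ the iterates can grow exponentially on a positive definite problem.

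We also find the exact threshold, over all bounds and linear terms, of each semidefinite consistently ordered matrix whose Jacobi spectral radius is at least $0.85$.

## Contents

1. Introduction
2. Reduction to a recursion for the residual
3. Relaxation methods: Some known results
4. The descent property: Preliminaries
5. Convergence below the threshold
6. Instability above the threshold
7. Numerical considerations
8. Examples

References

## 1. Introduction

We study an iterative method for the problem

$$\text{minimize}\quad f(u)=\tfrac12u^TQu+p^Tu \tag{1.1}$$

$$\text{subject to}\quad u\in K=K_1\times\dots\times K_n. \tag{1.2}$$

The $K_j$ are nonempty closed intervals. Throughout, $Q$ is symmetric and positive semidefinite with unit diagonal. For $K=\mathbb R^n_+$ this is the linear complementarity problem which arises as the dual of a definite quadratic program. We do not assume that it has a solution.

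Write $Q=I-L-L^T$ with $L$ strictly lower triangular. Given $w^r\in\mathbb R^n$, let $u^r$ be its projection onto $K$ and let $v^r=w^r-u^r$. For $0<\omega<2$ and $|\beta|<1$ compute, one component after another,

$$w^{r+1}=(1-\omega)u^r-\beta v^r+\omega\,(Lu^{r+1}+L^Tu^r-p). \tag{1.3}$$

The choice $\beta=0$ is Cryer's method [2]. The choice $\beta=\omega-1$ is *Eckhardt's modification*

$$w^{r+1}=(1-\omega)w^r+\omega\,(Lu^{r+1}+L^Tu^r-p). \tag{1.4}$$

This is formula (7.1) of [4], with $w=-z$ and $Q=-M$. We have corrected the sign of $z^r$ inside the bracket there; with the printed sign the fixed points are in general not solutions. Eckhardt gives no proof for (1.4) and names no narrower range for $\omega$. He reports that with $\omega=1.8$ it was sometimes faster than Cryer's method.

**Definition 1.1:** The method is *reliable* for a problem if the following holds for every $w^0$.

(A) If the problem has a solution, then $u^r$ converges geometrically to a solution.

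(B) If it has none, then $\|u^r\|/r$ eventually stays between two positive constants. Every accumulation point $u^*$ of $u^r/\|u^r\|$ is a direction of recession of $K$ with $Qu^*=0$ and $p^Tu^*<0$.

A vector $u^*$ as in (B) proves that there is no solution.

**Definition 1.2:** $Q$ is *$N$-coloured* if the indices split into at most $N$ consecutive groups whose diagonal blocks are identity matrices. $Q$ is *consistently ordered* if there are integers $\nu_j$ with $\nu_j=\nu_k+1$ whenever $L_{jk}\ne0$. We write $\rho$ for the spectral radius of $L+L^T$.

Every matrix is $n$-coloured. The usual colourings of the five-, seven- and nine-point stencils in the plane have two, three and four colours. For $\ell>1/2$ and $N\ge2$ put

$$\omega^*(\ell)=1+\frac{2}{1+\ell+\sqrt{\ell^2+6\ell-3}},\qquad \ell_N=\frac12+\frac{\sqrt3}{2}\cot\frac{2\pi}{3N},\qquad \omega_N=\omega^*(\ell_N). \tag{1.5}$$

Thus $\omega_2=3/2$, $\omega_3=1.3666\ldots$ and $\omega_4=(\sqrt{13}-1)/2$. The main results are:

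1. For $N=2,3,4$, method (1.4) is reliable for all $N$-coloured problems if and only if $\omega<\omega_N$.
2. For large $N$ the corresponding threshold is $1+\frac{3\pi}{4N}+O(N^{-2})$.
3. For every $1<\omega<2$ there is a positive definite complementarity problem on which the iterates of (1.4) grow exponentially. For $\omega>3/2$, six unknowns in two colours suffice.
4. For a fixed consistently ordered matrix with $\rho\ge0.85$, method (1.4) is reliable for all $K$ and $p$ if and only if $\omega<\omega^*(\rho)$.

Section 7 treats other values of $\beta$. We do not determine the exact threshold for an individual $N\ge5$ or for $\rho<0.85$.

## 2. Reduction to a Recursion for the Residual

We use the abbreviations

$$\delta=\omega-1,\qquad \gamma=\frac{\omega}{1+\beta},\qquad d^r=u^r-u^{r-1}.$$

The letters $c,C,\varepsilon$ denote positive constants which do not depend on the iteration index. Since $u^r$ is the projection of $w^r$,

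$$(v^r)^T(u^r-u)\ge0\quad\text{for all }u\in K. \tag{2.1}$$

Equation (1.3) can be written as

$$v^{r+1}+\beta v^r=-(I-\omega L)\,d^{r+1}-\omega\nabla f(u^r). \tag{2.2}$$

Define the *residual* $\xi^r=v^r+\gamma\nabla f(u^r)$, a form of Robinson's normal map [12]. Then (2.2) becomes

$$\xi^{r+1}=-\beta\xi^r+Hd^{r+1},\qquad H=\gamma Q-(I-\omega L). \tag{2.3}$$

**Lemma 2.1:** If the problem has a solution, with optimal value $f^*$, then $f(u^r)-f^*\le C\|\xi^r\|^2$ whenever $\|\xi^r\|\le c$. If it has none, then $\|\xi^r\|\ge c$ for all $r$.

*Proof:* Let $S(p)$ be the solution set. The graph of $S$ is a finite union of polyhedra. By Robinson's theorem [11], for $p'$ near $p$ every point of $S(p')$ lies within $C\|p'-p\|$ of $S(p)$. In particular, $S(p')$ is empty for such $p'$ if $S(p)$ is empty.

By (2.1) we have $u^r\in S(p-\xi^r/\gamma)$. This gives the second assertion. For the first, take $u^*\in S(p)$ with $\|u^r-u^*\|\le C\|\xi^r\|$. Convexity and (2.1) yield

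$$\gamma\,(f(u^r)-f^*)\le(\xi^r-v^r)^T(u^r-u^*)\le C\|\xi^r\|^2.\qquad\blacksquare$$

## 3. Relaxation Methods: Some Known Results

Hildreth [6] used (1.3) with $\omega=1$, $\beta=0$. Cryer [2] admitted $0<\omega<2$ for definite $Q$, and Eckhardt [4] treated semidefinite $Q$ without assuming solvability. Luo and Tseng [9] proved geometric convergence in the solvable case by an error bound, and we follow their use of it in § 5. The unsolvable case is discussed further by Dax [3]. This theory concerns $\beta=0$, where $f$ decreases at every step.

Iterations on an unprojected variable have become widely used as modulus-based methods, see Bai [1] and the review [7]. The accelerated modulus-based SOR method of Zheng and Yin [16], with a scalar parameter matrix, has the form (1.3), as shown in § 7. The convergence results known to us for that method assume an $H_+$-matrix or a norm condition which gives contraction. For (1.4) the usual comparison argument requires $\omega<2/(1+\rho')$, where $\rho'<1$ is the spectral radius of $|L|+|L|^T$. This bound tends to $1$ as $\rho'\to1$.

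For $\beta>0$ the function $f$ need not decrease. We therefore combine (2.1) at several iteration indices and apply Parseval's identity. This is the multiplier technique of O'Shea and Younis [10] and of Zames and Falb [15]. It was applied to optimization methods by Lessard, Recht and Packard [8].

The paper [8] also contains a cycle of period three for the heavy-ball method. Goujaud, Taylor and Dieuleveut [5] construct cycles of that method from roots of unity. Our counterexamples use the same idea, with matrices close to the matrix of ones, which Sun and Ye [13] used to slow down cyclic coordinate descent. What is new here is the choice of multipliers and orbits for (1.3) that give the same thresholds from both sides.

## 4. The Descent Property: Preliminaries

**Definition 4.1:** The method has the *descent property* if for all $0\le t<t'$

$$f(u^{t'})+\varepsilon\sum_{r=t+1}^{t'}\|d^r\|^2\le f(u^t)+C\|\xi^t\|^2. \tag{4.1}$$

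**Lemma 4.1:** The descent property holds if $\beta\le0$.

*Proof:* Multiply (2.2) by $d=d^{r+1}$. The left side is nonnegative by (2.1). Moreover

$$d^T(I-\omega L)d=(1-\tfrac\omega2)\|d\|^2+\tfrac\omega2d^TQd.$$

Hence $f(u^{r+1})-f(u^r)\le-(\frac1\omega-\frac12)\|d\|^2$. ∎

For positive $\beta$ we need the Hermitian matrices

$$W(\varphi)=e^{i\varphi}L+e^{-i\varphi}L^T.$$

**Lemma 4.2:** Let $0\le\beta<1$, let $\kappa$ be a positive integer, and let $0\le a<1/\kappa$. With $z=e^{2i\varphi}$ define real even trigonometric polynomials $R,J$ by

$$m=1-a(\bar z+\dots+\bar z^\kappa),\qquad m\,(1+\beta z)=R+iJ\sin\varphi. \tag{4.2}$$

Suppose that

$$(1-\delta)R\,I+\omega J\,\big(\cos\varphi\;I-W(\varphi)\big) \tag{4.3}$$

is positive definite for $0\le\varphi\le\pi/2$. Then the descent property holds.

*Proof:* Fix $t<t'$. Within this proof, replace $u^r,v^r,\xi^r$ by $u^t,v^t,\xi^t$ for all integers $r<t$, and replace $u^r$ by $u^{t'}$ for $r>t'$. Then $d^r=0$ unless $t<r\le t'$. Sums without limits extend over all integers. Put $D^2=\sum\|d^r\|^2$ and

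$$h^r=(u^r-u^{r-1})+a(u^r-u^{r+\kappa})=d^r-a(d^{r+1}+\dots+d^{r+\kappa}).$$

This vector vanishes unless $t-\kappa<r\le t'$. Inequality (2.1) remains valid for $r\le t'$ and gives $(v^r)^Th^r\ge0$. Therefore

$$\gamma\sum\nabla f(u^r)^Th^r\le\sum(\xi^r)^Th^r. \tag{4.4}$$

On the left use the identity

$$\nabla f(u)^T(u-u')=f(u)-f(u')+\tfrac12\|u-u'\|_Q^2,\qquad \|x\|_Q^2=x^TQx.$$

On the right use (2.3), which gives for $r\le t'$

$$\xi^r=\zeta^r+(-\beta)^{\max(r-t,0)}\xi^t,\qquad \zeta^r=\sum_{j\ge0}(-\beta)^jHd^{r-j}.$$

Then (4.4) implies

$$\gamma(1-\kappa a)\big(f(u^{t'})-f(u^t)\big)+\Phi\le C\|\xi^t\|D, \tag{4.5}$$

where

$$\Phi=\frac\gamma2\sum\Big(\|d^r\|_Q^2+a\|d^{r+1}+\dots+d^{r+\kappa}\|_Q^2\Big)-\sum(\zeta^r)^Th^r.$$

Let $\hat d=\sum d^rz^{-r}$. The transforms of $h$ and $\zeta$ are $\bar m\hat d$ and $H\hat d/(1+\beta\bar z)$. Since $m(1-z)=(1-z)+a(1-\bar z^\kappa)$, we have for $z\neq1$

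$$\operatorname{Re}\frac{m}{1-\bar z}=\frac12\Big(1+a\,|1+z+\dots+z^{\kappa-1}|^2\Big).$$

Let Re also denote the Hermitian part of a matrix. Parseval's identity gives $\Phi=\frac1\pi\int_{-\pi/2}^{\pi/2}\hat d^{\,*}\Sigma\,\hat d\,d\varphi$ with

$$\Sigma=\operatorname{Re}\Big[m\Big(\frac{\gamma Q}{1-\bar z}-\frac{H}{1+\beta\bar z}\Big)\Big]
=\operatorname{Re}\frac{m\,\big[(1+\delta\bar z)I-\omega(L+\bar zL^T)\big]}{(1-\bar z)(1+\beta\bar z)}.$$

Multiplying numerator and denominator by $e^{i\varphi}(1+\beta z)$, we obtain

$$\Sigma=\operatorname{Re}\frac{(R+iJ\sin\varphi)\,\big[\omega(\cos\varphi\;I-W(\varphi))+i(1-\delta)\sin\varphi\;I\big]}{2i\sin\varphi\;|1+\beta z|^2}.$$

This is the matrix (4.3) divided by $2|1+\beta z|^2$. Changing the sign of $\varphi$ conjugates it. By compactness $\Phi\ge cD^2$, with $c$ independent of $t$ and $t'$. Now (4.5) and the inequality of the arithmetic and geometric means give (4.1). ∎

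Next we bound $W(\varphi)$. For $N\ge2$ put

$$\Lambda_N(\varphi)=\cos\varphi+\sin\varphi\,\cot\frac{\pi-\varphi}{N},$$

so that $\ell_N=\Lambda_N(\pi/3)$.

**Lemma 4.3:** Let $0\le\varphi\le\pi/2$.

(a) If $Q$ is $N$-coloured, the eigenvalues of $W(\varphi)$ are at most $\Lambda_N(\varphi)$.

(b) If $Q$ is consistently ordered, the largest eigenvalue of $W(\varphi)$ is $\rho$, the spectrum is symmetric about $0$, and $\rho\le1$.

*Proof:* (a) By continuity we may assume $\varphi>0$. Let $T$ be the matrix of order $N$ with $e^{i\varphi}$ below, $0$ on, and $e^{-i\varphi}$ above the diagonal. Take $\vartheta=(\varphi-k\pi)/N$ with $k=1,\dots,N$. Summing a geometric series shows that $(e^{2ij\vartheta})_j$ is an eigenvector of $T$ with eigenvalue $\sin\varphi\cot\vartheta-\cos\varphi$. These $N$ values are distinct, and the smallest is $-\Lambda_N(\varphi)$.

Thus $T+\Lambda_NI$ is positive semidefinite. It remains so when its rows and columns are repeated according to the colours. The entrywise product of the resulting matrix with $Q$ is $\Lambda_NI-W(\varphi)$, which is positive semidefinite by Schur's product theorem.

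(b) For every real $\varphi$, the matrix $\operatorname{diag}(e^{i\nu_j\varphi})$ transforms $W(0)$ into $W(\varphi)$. Also $W(\pi)=-W(0)$ and $Q=I-W(0)$. ∎

The last lemma of this section chooses $a$ so that the criterion of Lemma 4.2 fails first at $\varphi=\pi/3$, which corresponds to period three. We write $x=2\cos\varphi$.

**Lemma 4.4:** Suppose that the eigenvalues of $W(\varphi)$ are at most $\ell-s(x-1)$ for $0\le\varphi\le\pi/2$. Let $\omega_*=1+\delta_*\in(1,2)$ and $\beta_*\in(0,1)$ satisfy

$$\beta_*(\omega_*\ell-\delta_*)=1-\delta_*. \tag{4.6}$$

Put

$$\mu=\omega_*(\ell+s),\quad\theta=\delta_*+\omega_*s,\quad\eta=\mu-2\theta,\quad q=(1-\delta_*)(1-\beta_*),\quad a_*=\frac{\mu\beta_*-2q}{\mu(1-\beta_*)+\eta},$$

and assume

$$\theta>0,\qquad\eta>0,\qquad0\le a_*\le\beta_*,\qquad a_*<\tfrac12,\qquad a_*\eta^2\le4\theta q. \tag{4.7}$$

Then the descent property holds for all $0<\omega\le\omega_*$ and $0\le\beta\le\beta_*$ with $(\omega,\beta)\ne(\omega_*,\beta_*)$.

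*Proof:* Take $\kappa=2$ in Lemma 4.2. Then

$$R=1-\beta+\tfrac12(\beta+3a-a\beta)x^2-\tfrac12ax^4,\qquad J=(\beta-a+a\beta)x+ax^3.$$

Let $0\le a\le\beta$ and $a<1/2$. Then $J\ge0$ on $[0,2]$. Also $R>0$ there, because $R$ is concave in $x^2$ and has the end values $1-\beta$ and $(1+\beta)(1-2a)$. It therefore suffices to show that

$$\Pi=(2-\omega)R+\omega\big(\tfrac x2-\ell+s(x-1)\big)J$$

is positive on $[0,2]$.

For the parameters $\omega_*,\beta_*,a_*$ this polynomial is

$$\Pi_*=(x-1)^2\,(q-a_*\eta x+a_*\theta x^2).$$

Indeed, the coefficients of $1,x^3,x^4$ agree directly, and those of $x$ agree by the definition of $a_*$. Those of $x^2$ then agree because

$$\Pi(1)=(1+a)\big[1-\delta-\beta(\omega\ell-\delta)\big]$$

vanishes by (4.6). By (4.7), $\Pi_*\ge0$.

For $\omega=\omega_*$ and $(\beta,a)=t(\beta_*,a_*)$ with $0\le t<1$, expansion gives

$$\Pi=(1-t)(1-\delta_*)+t\,\Pi_*+t(1-t)\,a_*\beta_*\,x(\mu-\theta x)>0.$$

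Finally, $\Pi$ is affine in $\omega$ and equals $2R>0$ at $\omega=0$. This covers all $\omega<\omega_*$ and $0\le t\le1$. ∎

## 5. Convergence below the Threshold

**Theorem 5.1:** The descent property implies that the method is reliable.

*Proof:* By (2.3) and $|\beta|<1$,

$$\sum_{r=t+1}^{t'}\|\xi^r\|^2\le C\Big(\|\xi^t\|^2+\sum_{r=t+1}^{t'}\|d^r\|^2\Big).$$

After a change of constants, (4.1) therefore gives

$$f(u^{t'})+\varepsilon\sum_{r=t+1}^{t'}\big(\|d^r\|^2+\|\xi^r\|^2\big)\le f(u^t)+C\|\xi^t\|^2. \tag{5.1}$$

*Solvable case.* The sums $\sigma_t=\sum_{r>t}(\|d^r\|^2+\|\xi^r\|^2)$ are finite, so $\xi^r\to0$. For large $t$, Lemma 2.1 and (5.1) give

$$\sigma_t\le C\|\xi^t\|^2\le C(\sigma_{t-1}-\sigma_t).$$

Hence $\sigma_t$ decreases geometrically, and $u^r$ converges geometrically to some $u^*$. Since $v^r\to-\gamma\nabla f(u^*)$, inequality (2.1) shows that $u^*$ is a solution.

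*Unsolvable case.* Let $S_r=\sum_{j=1}^r(\|d^j\|^2+\|\xi^j\|^2)$. Lemma 2.1 gives $S_r\ge c^2r$. The Cauchy–Schwarz inequality gives $\|u^r\|\le\|u^0\|+\sqrt{rS_r}$. By (5.1),

$$\tfrac12\|u^r\|_Q^2+p^Tu^r\le C-\varepsilon S_r. \tag{5.2}$$

Thus $\varepsilon S_r\le C+\|p\|\sqrt{rS_r}$, whence $S_r=O(r)$ and $\|u^r\|=O(r)$. Returning to (5.2), we find

$$p^Tu^r\le C-\varepsilon c^2r,\qquad\|u^r\|_Q^2=O(r).$$

These estimates imply all assertions of (B). ∎

For $\beta=\delta\in(0,1)$, the definition (1.5) is equivalent to

$$\beta(\omega\ell-\delta)\ge1-\delta\iff\omega\ge\omega^*(\ell), \tag{5.3}$$

with equality on one side exactly when it holds on the other.

**Theorem 5.2:** Method (1.4) is reliable in each of the following cases.

(a) $\omega\le1$.

(b) $Q$ is consistently ordered and $\omega<\omega^*(\max(\rho,0.85))$.

(c) $Q$ is $N$-coloured with $N\in\{2,3,4\}$, and $\omega<\omega_N$.

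(d) $Q$ is $N$-coloured with $N\ge2$, and $\omega-1\le\big(\frac{4N}{3\pi}+5\big)^{-1}$.

*Proof:* We verify the descent property. Case (a) is Lemma 4.1, so let $\beta=\delta>0$. In (b) and (c) we apply Lemma 4.4 with $\omega_*=\omega^*(\ell)$ and $\beta_*=\delta_*$.

(b) Take $\ell=\max(\rho,0.85)$ and $s=0$. Then $0.5\le\delta_*<0.567$, $\theta=\delta_*$ and $q>0.18$. Furthermore

$$\eta=\frac{1-\delta_*}{\delta_*}-\delta_*\in(0.19,\,0.5],\qquad a_*=\frac{\delta_*-(1-\delta_*)^2}{2/\delta_*-3+\delta_*-\delta_*^2}.$$

The numerator of $a_*$ increases with $\delta_*$ and the denominator decreases. Hence $0.2\le a_*<0.492$, and (4.7) holds.

(c) We have $\Lambda_2=1$ and $\Lambda_4=1+\sqrt{2-x}$, while $\Lambda_3\ge1$ satisfies $x=3\Lambda_3-\Lambda_3^3$. All three are concave functions of $x$, so they lie below their tangents at $x=1$. With these tangents, the quantities of Lemma 4.4 are as follows, to four decimals.

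| $N$ | $\ell$ | $s$ | $\delta_*$ | $\theta$ | $\eta$ | $q$ | $a_*$ |
|---|---|---|---|---|---|---|---|
| 2 | 1 | 0 | 0.5 | 0.5 | 0.5 | 0.25 | 0.2 |
| 3 | 1.5321 | 0.2474 | 0.3667 | 0.7048 | 1.0224 | 0.4011 | 0.0350 |
| 4 | 2 | 0.5 | 0.3028 | 0.9542 | 1.3486 | 0.4861 | 0.0038 |

Each row satisfies (4.7).

(d) Apply Lemma 4.2 with $\kappa=3$ and $a=\beta/(3\pi)$. Then

$$m(1+\beta z)=1-a\beta+\beta z-a(1+\beta)(\bar z+\bar z^2)-a\bar z^3,$$

so $R\ge1-\beta-6a\ge1-2\beta$. Put $b=2/(3\pi)$ and $t=\pi/2-2\varphi\in[-\pi/2,\pi/2]$. Taking imaginary parts gives

$$J\sin\varphi=\beta\cos t\,\big[1+(b\sin t+a)(1+2\sin t)\big]\ge0.$$

Consider $F(t)=1+bt-\cos t\,(1+b\sin t+2b\sin^2t)$. We have $F(0)=0$ and

$$F'(t)=\sin t\,(1-4b+2b\sin t+6b\sin^2t).$$

The last factor is at least $1-25b/6>0$, so $F\ge0$ on the interval. Since $1+bt=\frac{4}{3\pi}(\pi-\varphi)\ge\frac23$, it follows that

$$J\sin\varphi\le\beta(1+bt+3a)\le\beta\Big(1+\frac\beta2\Big)\frac4{3\pi}(\pi-\varphi).$$

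Now use Lemma 4.3(a) and $\cot y\le1/y$. The eigenvalues of (4.3) are at least

$$(1-\delta)(1-2\delta)-\frac{4N}{3\pi}\,\delta(1+\delta)\Big(1+\frac\delta2\Big).$$

By assumption $\frac{4N}{3\pi}\delta\le1-5\delta$. The subtracted term is therefore less than $1-3\delta$, and the first term is greater than $1-3\delta$. ∎

## 6. Instability above the Threshold

We give three constructions. In all of them $0<\beta<1$.

**Lemma 6.1:** Let $Q$ be consistently ordered with $\beta(\omega\rho-\delta)\ge1-\delta$. Then there are $K$ and $p$ for which the problem is solvable and (1.3) has a cycle along which $u^r$ has period three. If the inequality is strict, the cycle attracts all nearby starting vectors.

*Proof:* Put $b=1-\beta\omega\rho+\beta^2\delta$. As $\rho\le1$, we have $b\ge(1-\beta)(1-\beta\delta)>0$. Define a sequence of period three by

$$X_0=1-\beta+\beta^2,\qquad X_1=(b-X_0)/\beta,\qquad X_2=b-\delta X_0.$$

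Here $X_0>0$ and $X_2=1-\delta-\beta(\omega\rho-\delta)\le0$. Hence $b<X_0$ and $X_1<0$. Substitution shows that for all $k$

$$X_{k+1}=-\delta X_{k-1}^+-\beta\min(X_{k-1},0)-\omega\rho X_k^++b. \tag{6.1}$$

Write $W=L+L^T$ and choose a real $y\ne0$ with $Wy=-\rho y$. Let $K_j$ be $[0,\infty)$, $(-\infty,0]$ or $\{0\}$ according as $y_j$ is positive, negative or zero. Let $p=-by/\omega$. Then $by/(\omega(1+\rho))$ solves the problem.

Set $w_j^r=y_jX_{2r+\nu_j}$. Then $u_j^r=y_jX^+_{2r+\nu_j}$, and consistent ordering gives

$$(Lu^{r+1}+L^Tu^r)_j=-\rho\,y_jX^+_{2r+\nu_j+1}.$$

Thus (1.3) reduces to (6.1).

Now let $X_2<0$. Components with $y_j=0$ do not influence the others, and their own recursion has the factor $-\beta$. We may therefore delete them. Near the cycle the projection is then affine.

Denote the deviation of $w^r_j$ from the cycle by $E_j^{2r+\nu_j}$, and put $E_j^k=0$ for $k$ of the other parity. Apart from finitely many initial indices, small deviations satisfy

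$$E^{3k+1}=-\beta E^{3k-1}+\omega WE^{3k},\qquad E^{3k+2}=-\delta E^{3k},\qquad E^{3k+3}=-\beta E^{3k+1}.$$

Hence $E^{3k+3}=-\beta\omega WE^{3k}-\beta^2\delta E^{3k-3}$. The characteristic roots are $\beta t$, where $t^2+\omega\lambda t+\delta=0$ and $\lambda$ is an eigenvalue of $W$. Since $|\delta|<1$ and $|\omega\lambda|\le1+\delta$, we have $|t|\le1$. So the cycle is attracting. ∎

The next two constructions use the identity

$$\sum_{l=1}^{N-1}\chi^l=-e^{-i\varphi}\Lambda_N(\varphi)\qquad\text{for }\chi=e^{2i(\pi-\varphi)/N}. \tag{6.2}$$

They also use the Hermitian matrix of order $N$ with unit diagonal and off-diagonal entries $\lambda\chi^{j-k}$, where $|\chi|=1$. Its eigenvalues are $1-\lambda$ and $1+(N-1)\lambda$.

**Lemma 6.2:** Let $N\ge2$ and

$$\beta(\omega\ell_N-\delta)\ge1-\delta,\qquad(1-\delta)(1+\beta)<\beta\omega N. \tag{6.3}$$

Then there is an $N$-coloured problem of order $3N$, with $K=\mathbb R_+^{3N}$ and $p=0$, for which $u^r$ does not converge from a suitable start. If the first inequality is strict, $Q$ can be chosen positive definite and $\|u^r\|$ grows exponentially.

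*Proof:* Let $\zeta=e^{2\pi i/3}$. A vector $X\in\mathbb R^3$ is determined by its sum and by $\hat X=X_0+\zeta X_1+\zeta^2X_2$. The shift $SX=(X_2,X_0,X_1)$ preserves the sum and multiplies $\hat X$ by $\zeta$.

Put $\chi=e^{4\pi i/(3N)}$, so that $\chi^N=\bar\zeta$. Let $Q$ consist of blocks of order three, with $Q_{jj}=I$. For $j\ne k$ let $Q_{jk}$ be the real circulant which multiplies the sum by $\lambda_0$ and $\hat X$ by $\lambda\chi^{j-k}$. Then $Q$ is symmetric. It is positive definite if $\lambda$ and $\lambda_0$ lie in $(-\frac1{N-1},1)$, and semidefinite on the closure of this interval.

We seek an orbit whose blocks are

$$w_j^r=\tau^{Nr+j}\,S^r(1,-y_1,-y_2),\qquad y_1,y_2\ge0,\quad\tau\ge1.$$

With $V=-y_1\zeta-y_2\bar\zeta$ and $y=y_1+y_2$, equation (1.3) is equivalent to

$$1+V+\tau^{-N}\bar\zeta\,(\delta+\beta V)=-\omega\lambda\sum_{l=1}^{N-1}(\chi/\tau)^l, \tag{6.4}$$

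$$1-y+\tau^{-N}(\delta-\beta y)=-\omega\lambda_0\sum_{l=1}^{N-1}\tau^{-l}. \tag{6.5}$$

These equations determine $y_1,y_2,\lambda_0$ as continuous functions of $\lambda$ and $\tau$. For $\tau=1$, by (6.2), they read

$$\beta y_1=1-\delta+y_2,\qquad\omega\lambda\ell_N=\delta+\frac{1-\delta}\beta+\Big(\frac1\beta-1+\beta\Big)y_2,\qquad\omega\lambda_0(N-1)=(1+\beta)y-\omega.$$

Take first $y_2=0$. By (6.3) we have $0<\lambda\le1$ and $-\frac1{N-1}<\lambda_0<1$. This gives a cycle of period three.

If the first inequality in (6.3) is strict, then $\lambda<1$. Increase $\lambda$ slightly, so that $y_2>0$, and then increase $\tau$ slightly. All required inequalities persist, and $\|u^r\|=\tau^{Nr}\|u^0\|$. ∎

For $\omega>1$ the second condition in (6.3) follows from the first. Indeed $\ell_N\le N-1$ by (6.2), so that

$$(1-\delta)(1+\beta)/\beta\le\omega(N-1)+1-2\delta<\omega N.$$

**Lemma 6.3:** Let $N\ge2$ and $\omega\beta\cot\frac{3\pi}{4N}>1-\delta$. Then there is a positive definite $N$-coloured problem, with $K=[-1,1]^{2N}$ and $p=0$, for which $u^r$ has period four from a suitable start.

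*Proof:* Identify $\mathbb R^2$ with $\mathbb C$ and put $\chi=e^{3\pi i/(2N)}$. Let $Q_{jj}=I$, and for $j\ne k$ let $Q_{jk}$ be multiplication by $\lambda\chi^{j-k}$. Set $w_j^r=i^r(1+i+y)$ with $y\ge0$. Its projection onto the square is $i^r(1+i)$. By $\chi^N=-i$ and (6.2), equation (1.3) becomes

$$\omega+y+i(1-\delta-\beta y)=\omega\lambda\Big(1+\cot\frac{3\pi}{4N}\Big).$$

Take $y=(1-\delta)/\beta$. The assumption then gives $0<\lambda<1$. ∎

We can now state the thresholds.

**Theorem 6.1:** For method (1.4) with $0<\omega<2$ and for $N\ge2$ the following holds.

(a) If $N\le4$, the method is reliable for all $N$-coloured problems if and only if $\omega<\omega_N$. The same is true if only $K=\mathbb R_+^n$ is admitted.

(b) The method is reliable for all $N$-coloured problems if $\omega-1\le(\frac{4N}{3\pi}+5)^{-1}$. It cycles on a positive definite one if $\omega-1\ge\frac{3\pi}{4N}$.

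(c) If $\omega>\omega_N$, the iterates can grow exponentially on a positive definite $N$-coloured complementarity problem of order $3N$. Moreover $\omega_N<1+1/(0.413N+1)$.

In particular, the method is reliable for all problems if and only if $\omega\le1$.

*Proof:* The assertions of reliability are in Theorem 5.2. The converse in (a) and the first part of (c) follow from Lemma 6.2 and (5.3).

For the remaining assertions we use $\cot y\ge1/y-y/2$ on $(0,\pi/2]$. If $\delta\ge3\pi/(4N)$, then

$$\cot\frac{3\pi}{4N}>\frac1\delta-1>\frac{1-\delta}{\delta(1+\delta)},$$

so Lemma 6.3 applies. The same estimate for the cotangent gives $\ell_N>3\sqrt3N/(4\pi)>0.413N$. Finally, $\omega^*(\ell)\le1+1/(1+\ell)$ for $\ell\ge1$. ∎

**Theorem 6.2:** Let $Q$ be consistently ordered with $\rho\ge0.85$. Method (1.4) is reliable for all $K$ and $p$ if and only if $\omega<\omega^*(\rho)$. For $\omega^*(\rho)<\omega<2$, some solvable problem with this matrix has an attracting cycle of period three.

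*Proof:* Combine Theorem 5.2(b), Lemma 6.1 and (5.3). ∎

## 7. Numerical Considerations

For a positive definite consistently ordered matrix one would like to use Young's optimal factor $\omega_b=2/(1+\sqrt{1-\rho^2})$, see [14]. It increases with $\rho$, whereas $\omega^*(\rho)$ decreases. The two curves meet at $\rho_0=0.948\ldots$. Theorems 5.2(b) and 6.2 therefore give the following.

**Corollary 7.1:** For such a matrix, (1.4) with $\omega=\omega_b$ is reliable for all $K$ and $p$ if and only if $\rho<\rho_0$.

For the five-point Laplacian on the unit square we have $\rho=\cos\pi h$. Young's factor is thus unsafe for every mesh width $h\le1/10$. The cycle in question uses lower bounds on one colour and upper bounds on the other. It does not settle the obstacle problem for this matrix with lower bounds only.

We turn to other values of $\beta$. For $K=\mathbb R^n_+$, the method of [16] with relaxation parameter $\alpha>0$ and parameter matrix $\sigma I$, $\sigma>0$, reads

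$$\big((\sigma+\tfrac1\alpha)I-L\big)w^{r+1}=\big((\tfrac1\alpha-1)I+L^T\big)w^r+\big((\sigma-1)I+L^T\big)|w^r|+L|w^{r+1}|-2p.$$

Substituting $w=u+v$ and $|w|=u-v$ gives (1.3) with

$$\omega=\frac{2\alpha}{1+\alpha\sigma},\qquad\beta=\frac{\alpha\sigma-1}{\alpha\sigma+1}.$$

Eckhardt's modification is the case $\sigma=1$.

**Theorem 7.1:** Let $0<\omega<2$ and $|\beta|<1$.

(a) Method (1.3) is reliable for all problems if and only if $\beta\le0$.

(b) If $\beta\le2/3$, it is reliable for all consistently ordered problems if and only if $\omega+\beta<2$.

Both statements remain true if only $K=\mathbb R^n_+$ is admitted.

*Proof:* (a) Sufficiency follows from Lemma 4.1 and Theorem 5.1. If $\beta>0$, then (6.3) holds for large $N$.

(b) We may assume $\beta>0$. Apply Lemma 4.4 with $\ell=1$, $s=0$, $\beta_*=\beta$ and $\omega_*=2-\beta$. Then

$$\theta=1-\beta,\qquad\eta=\beta,\qquad q=\beta(1-\beta),\qquad a_*=\frac{\beta^2}{1+(1-\beta)^2}\le\frac25,$$

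and (4.7) holds. If $\omega+\beta\ge2$, apply Lemma 6.1 to the matrix of ones of order two, with $y=(1,1)$. ∎

In the parameters of [16], the two conditions are $\alpha\sigma\le1$ and $\alpha(2-\sigma)<3$.

## 8. Examples

Both examples use (1.4) with Eckhardt's factor $\omega=1.8$ and with $K=\mathbb R^n_+$.

**Example 1.** Let

$$Q=\begin{pmatrix}1&2/3\\2/3&1\end{pmatrix},\qquad p=\begin{pmatrix}-23\\-23\end{pmatrix}.$$

The condition number is $5$ and the solution is $(13.8,\,13.8)$. The iteration has the attracting cycle

$$(63,-27)\to(-9,63)\to(-27,-9)\to(63,-27).$$

The start $w^0=0$ fails as well. The successively computed components obey

$$X_{k+1}=-0.8X_{k-1}-1.2X_k^++41.4.$$

For $0\le t\le13$, three such steps carry the pair $(-t,t)$ to $(-t',t')$ with $t'=8.28+0.32\,t$. Hence this orbit tends to a second cycle of period three.

**Example 2.** With the shift $S$ of Lemma 6.2, let

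$$G=\frac8{15}S-\frac{10}{27}(I+S^2),\qquad Q=\begin{pmatrix}I&G^T\\G&I\end{pmatrix},\qquad p=0.$$

Since $\|G\|=122/135$, the matrix $Q$ is positive definite and $u=0$ is the only solution. Nevertheless

$$w_1^r=1.44^r\,S^r(1,-0.8,0),\qquad w_2^r=1.2\,w_1^r$$

is an orbit. Thus, in contrast to Cryer's method, unbounded iterates of the modification do not show that the problem is unsolvable.
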